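# Minimax Error of Stochastic Gradient Descent with Few Learning-Rate Switches: Iterated Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the last iterate of stochastic gradient descent (SGD) when the learning rate may be changed only a few times. A constant learning rate is known to lose a logarithmic factor on nonsmooth convex problems, while the known rate-optimal schedules for $T$ rounds make $\Omega(\log T)$ changes. We determine the minimax error with fewer than $K$ switches up to a factor $1+o(1)$, uniformly in $K$.

For convex objectives and fixed $K$, the normalized error is asymptotic to $\frac12\sqrt{\ln^{(K)}T/T}$, where $\ln^{(K)}$ is the $K$-fold logarithm. For strongly convex objectives it depends on parity: it is asymptotic to $(\ln^{(i)}T)^2/(8T)$ for $K=2i-1$, and to $(\ln 2)\ln^{(i)}T/(2T)$ for $K=2i$. Hence $\log^*T-O(1)$ switches are necessary and sufficient for the optimal convex rate, and twice as many for the optimal strongly convex rate. We also find the best strongly convex error over unrestricted schedules. It is asymptotic to $\pi^2/(8T)$ and is attained by a cotangent schedule. All of these rates follow from a reduction to a one-dimensional partition problem.

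## 1 Introduction

Stochastic gradient descent is the standard method for minimizing a loss from noisy first-order information. In round $t$ it receives an estimate $g_t$ of a subgradient of the objective $f$ at the current point $x_t$, and moves to
$$x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_tg_t),$$
where $\Pi_{\mathcal X}$ is the projection onto the feasible set. The user chooses the learning rates $\eta_1,\dots,\eta_T$, which we call the *schedule*.

The role of the schedule depends on which point is returned. For an average of the iterates, one well-chosen constant rate gives the optimal error $O(1/\sqrt T)$ on convex Lipschitz problems. In practice the last iterate is usually returned. A constant rate then loses a logarithmic factor, as do the textbook polynomially decaying rates [7, 14]. A schedule designed for the horizon $T$ removes this loss [8].

Many training procedures, however, hold the learning rate fixed for long stretches and change it only two or three times. The optimal schedules in the literature change it logarithmically many times, or in every round. To our knowledge, it was not known how many changes are needed, or what the optimal error is with even one change. We answer both questions for convex and for strongly convex objectives.

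Let $\mathcal X$ be a closed convex set in a Euclidean space of any dimension. Let $f:\mathcal X\to\mathbb R$ be convex, with a minimizer $x^*$ and a subgradient of norm at most $G$ at every point. Given the past, $g_t$ has mean in $\partial f(x_t)$ and satisfies $\mathbb E\|g_t\|^2\le G^2$. We consider two classes of instances.

- In the *convex* class, labeled $\mu=0$, the starting point $x_1\in\mathcal X$ satisfies $\|x_1-x^*\|\le D$.
- In the *strongly convex* class, with parameter $\mu>0$, the function $f-\frac\mu2\|\cdot\|^2$ is convex and $x_1\in\mathcal X$ is arbitrary.

A schedule $\eta\in[0,\infty)^T$ is deterministic and fixed in advance. It may depend on $T$ and on the parameters of the class. Let $\mathrm{err}_\mu(\eta)$ be the supremum of $\mathbb Ef(x_{T+1})-f(x^*)$ over the class. The minimax error with fewer than $K$ switches is
$$\mathcal E_\mu(T,K)=\inf\Big\{\mathrm{err}_\mu(\eta):\ \#\{t<T:\eta_{t+1}\ne\eta_t\}<K\Big\}.$$

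## 2 Related Work

Shamir and Zhang [12] bounded the last-iterate error of the standard schedules by $O(\log T/\sqrt T)$ in the convex case and $O(\log T/T)$ in the strongly convex case. Harvey, Liaw, Plan and Randhawa [7] showed that both logarithms are necessary for those schedules. Jain, Nagaraj and Netrapalli [8] removed them when $T$ is known. Their convex schedule has $\Theta(\log T)$ constant pieces, and their strongly convex schedule changes in every round.

The closest work is that of Zamani and Glineur [14], who treat the two extremes of our convex problem with noiseless subgradients. They computed the exact error of the best constant rate, which is asymptotic to $\frac{GD}2\sqrt{\ln T/T}$. They also showed that linear decay attains the optimal value $GD/\sqrt{T+1}$. Defazio et al. [5] and Liu and Zhou [11] gave stochastic last-iterate upper bounds for general schedules. Step-decay schedules with logarithmically many pieces were analyzed in [6, 13].

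When the horizon is unknown, the optimal last-iterate rates are $\sqrt{\log T/T}$ in the convex case [9] and $\log T/T$ in the strongly convex case [2]. These lower bounds cover arbitrary schedules, but they require a single schedule to serve all horizons.

Our proofs use several existing techniques. The hard function is a reweighting of the one in [7]. The upper bound uses the moving comparator of [14, 11], expressed through Moreau envelopes, which Davis and Drusvyatskiy [4] used as potentials for SGD. What we need beyond these works is a choice of weights for which the two bounds have the same leading constant. Treating block lengths as real numbers and applying Cauchy–Schwarz across blocks are devices used by Chen, Yu, Lawrence and Karbasi [3] for online learning with few changes of action. Tower-like sequences similar to that of Lemma 10 appear in round-limited best-arm identification [1].

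## 3 Contributions

Put $L_0=T$ and $L_{k+1}=\max\{1,\ln L_k\}$. Then $\log^*T$ is the first $k$ with $L_k=1$. All asymptotic statements refer to $T\to\infty$. The budget $K\ge1$ may depend on $T$ in any way, and implied constants are absolute.

**Theorem 1 (Minimax error of the last iterate).**

(a) In the convex case, $\mathcal E_0(T,K)$ is within constant factors of
$$\frac{GD}{2}\sqrt{\frac{L_K}{T}}.$$
The ratio tends to $1$ whenever $L_K\to\infty$, in particular for fixed $K$.

(b) In the strongly convex case, let $i=\lceil K/2\rceil$. Then $\mathcal E_\mu(T,K)$ is within constant factors of
$$\frac{G^2}{\mu T}\cdot\begin{cases}L_i^2/8,&K\text{ odd},\\[2pt] (\ln2)\,L_i/2,&K\text{ even}.\end{cases}$$
The ratio tends to $1$ whenever $L_i\to\infty$.

(c) We have $\mathcal E_0(T,K)\sim GD/\sqrt T$ if and only if $K-\log^*T\to\infty$. For $\mu>0$, we have $\mathcal E_\mu(T,K)\sim\pi^2G^2/(8\mu T)$ if and only if $K-2\log^*T\to\infty$.

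The lower bounds use noiseless subgradients. They hold for every schedule with at most $K$ distinct positive values, however often it alternates between them.

Since $L_k=O(1)$ exactly when $k\ge\log^*T-O(1)$, we obtain the number of switches needed for the optimal order.

**Corollary 2.** The error $O(GD/\sqrt T)$ is attainable if and only if $K\ge\log^*T-O(1)$. The error $O(G^2/(\mu T))$ is attainable if and only if $K\ge2\log^*T-O(1)$.

For convex objectives, part (a) with $K=1$ and part (c) with $K=T$ agree with [14]. Between these extremes, each switch replaces the excess factor $L_K$ by its logarithm. For strongly convex objectives the excess factors are $\ln^2T,\ \ln T,\ (\ln\ln T)^2,\ \ln\ln T$, and so on. Here the schedule must remove two logarithms, one from forgetting the starting point and one from the final rounds. Each needs its own switches.

Part (c) with $K=T$ identifies $\pi^2/8$ as the optimal constant over all strongly convex schedules. A closed-form schedule attains it.

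**Proposition 3 (Cotangent schedule).** Let $\mu>0$, $\omega=\frac{\pi}{2(T+1)}$ and $\eta_t=\frac\omega\mu\cot(t\omega)$. For every $T\ge1$,
$$\mathrm{err}_\mu(\eta)\le\frac{\pi^2G^2}{8\mu(T+1)}.$$

For comparison, $\pi^2/8\approx1.23$, while the standard guarantee for a weighted average of the iterates is $2G^2/(\mu(T+1))$ [10].

Theorem 1 follows from a formula that is asymptotically exact for all $K$. For $q\le q'$, define
$$\alpha(q,q')=\sqrt{(q'-q)\ln\frac{q'}q},\qquad \beta(q,q')=\sqrt{\ln\frac{1-q}{1-q'}\,\ln\frac{q'}q},$$
and let
$$A_K=\min_{\frac1T=q_0\le\dots\le q_K=1}\ \sum_{j=1}^K\alpha(q_{j-1},q_j),\qquad B_K=\min_{\frac1T=q_0\le\dots\le q_K=1-\frac1T}\ \sum_{j=1}^K\beta(q_{j-1},q_j).$$

**Proposition 4 (Reduction to a partition problem).** Uniformly in $K$,
$$\mathcal E_0(T,K)\sim\frac{GD\,A_K}{2\sqrt T},\qquad \mathcal E_\mu(T,K)\sim\frac{G^2B_K^2}{8\mu T}\quad(\mu>0).$$

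Section 4 proves the lower half of Proposition 4. Section 5 proves the upper half and Proposition 3. Section 6 evaluates $A_K$ and $B_K$.

**Notation for the proofs.** By rescaling, we assume $G=1$ and $\mu\in\{0,1\}$, with $D=1$ when $\mu=0$. Define
$$w(u)=\frac1{4u}\quad(\mu=0),\qquad w(u)=\frac1{2(e^{2u}-1)}\quad(\mu=1).$$
In both cases $w$ is decreasing, and
$$w(u)\le\frac1{4u},\qquad -w'(u)\le\Big(2+\frac1u\Big)w(u).\tag{1}$$

The *cost* of an interval $I$ is $\ell(I)=\big(|I|\int_Iw\big)^{1/2}$. Let $\Lambda_K(a,b)$ be the least total cost of a partition of $[a,b]$ into at most $K$ intervals. It does not decrease when $[a,b]$ is enlarged. By Cauchy–Schwarz, refining a partition never raises its cost, and $\ell(I)\ge\int_I\sqrt w$.

Substitute $q=u$ if $\mu=0$, and $q=1-e^{-2u}$ if $\mu=1$. Then $w\,du=dq/(4q)$, so $\ell=\alpha/2$ in the first case and $\ell=\beta/\sqrt8$ in the second. Accordingly, write $\Lambda^*=A_K/2$ or $\Lambda^*=B_K/\sqrt8$. Proposition 4 states that
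$$\mathcal E_0\sim\Lambda^*/\sqrt T,\qquad \mathcal E_1\sim(\Lambda^*)^2/T.$$
The inequality $\ell(I)\ge\int_I\sqrt w$ gives
$$A_K\ge\int_{1/T}^1\frac{dq}{\sqrt q}=2-o(1),\qquad B_K\ge\int_{1/T}^{1-1/T}\frac{dq}{\sqrt{q(1-q)}}=\pi-o(1).\tag{2}$$
Together with the one-interval partition, this shows that $\frac12\le\Lambda^*\le\ln T$ for large $T$.

The exact endpoints of the partition do not matter. We prove the following in Appendix A.

**Lemma 5 (Endpoints).** Let $a$ be within a factor $\ln^5T$ of $1/T$. If $\mu=0$, let $b=1$. If $\mu=1$, let $e^{-2b}$ be within a factor $\ln^5T$ of $1/T$. Then $\Lambda_K(a,b)\sim\Lambda^*$ uniformly. Moreover, $[a,b]$ has a partition of cost $(1+o(1))\Lambda^*$ into at most $\min\{K,\sqrt T\}$ intervals, the first of which contains $[a,T^{-1/2}]$.

## 4 Lower Bound

We first build a hard instance for an arbitrary schedule, and then use the restriction to $K$ values.

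### 4.1 An Arbitrary Schedule

In every round, the adversary pushes the iterate along a new orthogonal direction. Later subgradients pull that coordinate back slowly, so part of every push remains in the last iterate.

Fix $a>0$, and set the following parameters.

- If $\mu=0$, let $\delta=0$, $m=0$, $d_0=1$ and $\tilde\eta_t=\eta_t$.
- If $\mu=1$, fix $\delta\in(0,1)$. Let $m$ be the last round with $\eta_m>\delta$, or $m=0$ if there is none. Let $d_m=\delta$, and let $\tilde\eta_t=-\ln(1-\eta_t)$ for $t>m$.

For $t>m$, put $d_t=\eta_t$ and $u_t=a+\sum_{s=t}^T\tilde\eta_s$. In particular $u_{T+1}=a$. Define
$$V=\sum_{j=m}^Td_j^2\,w(u_{j+1}).$$

**Proposition 6 (Lower bound for a given schedule).**
$$\mathrm{err}_\mu(\eta)\ge\frac{V}{(1+\sqrt\delta)^2(1+V/a)}.$$

*Proof.* Let $e_m,\dots,e_T$ be an orthonormal basis and set $e_{T+1}=0$. Define
$$p_j=2d_jw(u_{j+1}),\qquad h_i=\sum_{j=m}^{i-1}p_je_j-e_i\quad(m\le i\le T+1),$$
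$$f(x)=\max\Big\{0,\ \max_i\langle h_i,x\rangle\Big\}+\frac\mu2\|x\|^2.$$
Let $\mathcal X$ be the whole space if $\mu=0$, and the ball of radius $\sqrt\delta$ about the origin if $\mu=1$. The minimum of $f$ is $f(0)=0$.

If $m=0$, start at $x_1=d_0e_0$. If $m\ge1$, start at $0$, return $g_t=0$ for $t<m$, and return $g_m=(\delta/\eta_m)h_m$. These vectors belong to $\partial f(0)$. In either case $x_{m+1}=d_me_m$. For $t>m$, return $g_t=h_t+\mu x_t$.

To describe the trajectory, let $\tau(v)=v$ if $\mu=0$ and $\tau(v)=1-e^{-v}$ if $\mu=1$. Put $r=1-\mu\tau$. Then
$$\tau(\tilde\eta_t)=\eta_t,\qquad w=\frac{r^2}{2\tau(1+r)}.$$
The function $y_j(v)=d_jr(v)-p_j\tau(v)$ is nonincreasing and satisfies
$$y_j(v+v')=r(v')y_j(v)-p_j\tau(v'),\qquad y_j(u_{j+1})=\frac{d_j\,r(u_{j+1})}{1+r(u_{j+1})}\ge0.\tag{3}$$
We claim that for $m<t\le T+1$,
$$x_t=\sum_{j=m}^{t-1}y_j(u_{j+1}-u_t)\,e_j.\tag{4}$$

This holds for $t=m+1$. Suppose it holds for some $t\le T$. By (3), all coordinates of $x_t$ are nonnegative, and those with index at least $t$ vanish. Hence $\langle h_t,x_t\rangle$ is nonnegative and is the largest of the values $\langle h_i,x_t\rangle$. Thus $g_t\in\partial f(x_t)$.

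The step sets coordinate $t$ to $\eta_t=y_t(0)$. It changes coordinate $j<t$ from $y$ to $(1-\mu\eta_t)y-\eta_tp_j$. By (3), the result is (4) at time $t+1$, provided that the projection is inactive. This needs checking only for $\mu=1$. There the new coordinates are nonnegative, so the squared norm before projection is at most
$$(1-\eta_t)^2\|x_t\|^2+\eta_t^2\le(1-\eta_t)\delta+\eta_t\delta=\delta.$$
This proves (4).

Coordinate $j$ of $x_{T+1}$ is at least $y=y_j(u_{j+1})$. With $r,\tau,w$ evaluated at $u_{j+1}$,
$$p_jy+\frac\mu2y^2=d_j^2w\,\frac{2r+\mu\tau}{1+r}=d_j^2w.$$
Using the linear function $\langle h_{T+1},\cdot\rangle$ in the definition of $f$, we get $f(x_{T+1})\ge V$.

It remains to normalize. By (1), $\|h_i\|^2\le1+4w(a)V\le1+V/a$. Therefore every $g_t$, and some subgradient at each point of $\mathcal X$, has norm at most $\Gamma=(1+\sqrt\delta)\sqrt{1+V/a}$. Replace $f$ by $f(\Gamma x)/\Gamma^2$ on $\mathcal X/\Gamma$. This divides the iterates and subgradients by $\Gamma\ge1$ and preserves $\mu$. The new instance is in the class, and its error is at least $V/\Gamma^2$. ∎

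### 4.2 Schedules with $K$ Values

*Proof of the lower bounds in Proposition 4.* Let $\eta$ take at most $K$ positive values, and write $E=\mathrm{err}_\mu(\eta)$. Since $\Lambda^*\le\ln T$, we may assume $E\le\ln T/\sqrt T$ if $\mu=0$, and $E\le\ln^2T/T$ if $\mu=1$. Apply Proposition 6 with
$$a=\frac{\ln^2T}{\sqrt T}\quad(\mu=0),\qquad a=\frac{\ln^3T}T,\ \ \delta=\frac1{\ln T}\quad(\mu=1).$$
Both $E/a$ and $\delta$ are $o(1)$, so rearranging its conclusion gives
$$V\le(1+o(1))E.\tag{5}$$

Let $b=u_{m+1}$. Define $\phi(u)=\tilde\eta_t$ for $u\in(u_{t+1},u_t]$ and $t>m$. This function takes at most $K$ values on $(a,b]$, and $\int_a^bdu/\phi(u)\le T$. Since $w$ is decreasing and $\eta_t\ge(1-\delta)\tilde\eta_t$,
$$\sum_{t>m}\eta_t^2w(u_{t+1})\ge(1-\delta)^2\int_a^b\phi w.$$

Replace $\phi$ by its nondecreasing rearrangement. This preserves $\int1/\phi$ and does not increase $\int\phi w$. The level sets are now intervals $I_j$, with values $\gamma_j$. By Cauchy–Schwarz,
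$$T\int_a^b\phi w\ge\Big(\sum_j\frac{|I_j|}{\gamma_j}\Big)\Big(\sum_j\gamma_j\int_{I_j}w\Big)\ge\Lambda_K(a,b)^2.$$
Consequently,
$$V\ge d_m^2w(b)+(1-\delta)^2\,\frac{\Lambda_K(a,b)^2}T.\tag{6}$$

Suppose $\mu=0$. By (5) and (6), $1/(4b)\le2\ln T/\sqrt T$ for large $T$, so $a/b\le8\ln^3T/T$. Scaling, monotonicity and Lemma 5 give
$$\Lambda_K(a,b)^2=b\,\Lambda_K(a/b,1)^2\ge(1-o(1))\,b\,(\Lambda^*)^2.$$
By the AM–GM inequality, (6) yields $V\ge(1-o(1))\Lambda^*/\sqrt T$.

Suppose $\mu=1$. Now $\delta^2w(b)\le2\ln^2T/T$, so $e^{-2b}\le2w(b)\le4\ln^4T/T$. Monotonicity and Lemma 5 give $\Lambda_K(a,b)\ge(1-o(1))\Lambda^*$. Hence $V\ge(1-o(1))(\Lambda^*)^2/T$.

In both cases (5) completes the proof. ∎

## 5 Upper Bound

Our potential is a Moreau envelope whose parameter changes over time. For $c\ge0$, let
$$\Phi_c(x)=\min_{z\in\mathcal X}\Big\{f(z)+\frac c2\|x-z\|^2\Big\}.$$

**Lemma 7 (One step).** Let $c>0$ and $c'\ge0$ satisfy $c'+\mu\ge(c+\mu)/(1+c\eta_t)^2$. Then, conditionally on the past,
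$$\mathbb E\,\Phi_c(x_{t+1})\le\Phi_{c'}(x_t)+\frac{c\eta_t^2}2.$$
In addition, $f(x)\le\Phi_c(x)+\frac1{2(c+\mu)}$ for every $x\in\mathcal X$.

*Proof.* Let $z$ attain $\Phi_{c'}(x_t)$. Put
$$d=\|x_t-z\|,\qquad \Delta=f(x_t)-f(z),\qquad\theta=\frac{c\eta_t}{1+c\eta_t},\qquad z'=(1-\theta)z+\theta x_t\in\mathcal X.$$
Strong convexity, or plain convexity if $\mu=0$, gives
$$f(z')\le f(z)+\theta\Delta-\frac\mu2\theta(1-\theta)d^2.$$
The projection is nonexpansive, and $\langle\mathbb Eg_t,x_t-z\rangle\ge\Delta+\mu d^2/2$. Since $c\eta_t(1-\theta)=\theta$, it follows that
$$\frac c2\,\mathbb E\|x_{t+1}-z'\|^2\le\frac c2(1-\theta)^2d^2-\theta\Big(\Delta+\frac\mu2d^2\Big)+\frac{c\eta_t^2}2.$$
Add the two inequalities. The terms in $\Delta$ cancel, and the coefficient of $d^2/2$ is $(c+\mu)(1-\theta)^2-\mu\le c'$. This proves the first claim.

For the second, take a subgradient of norm at most $1$ at $x$. For any $z\in\mathcal X$ at distance $d$ from $x$, it gives
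$$f(z)+\frac c2d^2\ge f(x)-d+\frac{c+\mu}2d^2\ge f(x)-\frac1{2(c+\mu)}.\qquad∎$$

*Proof of Proposition 3.* Take $\mu=1$ and $c_t=\tan^2(t\omega)$ for $0\le t\le T$. With $c=c_t$ and $c'=c_{t-1}$, the hypothesis of Lemma 7 reads
$$\cos((t-1)\omega)\le\cos(t\omega)+\omega\sin(t\omega).$$
This holds because the cosine is concave on $[0,\pi/2]$. Each round contributes $c_t\eta_t^2/2=\omega^2/2$. Passing from $\Phi_{c_T}$ to $f$ contributes $\frac12\cos^2(T\omega)=\frac12\sin^2\omega\le\omega^2/2$. Since $\Phi_0\equiv f(x^*)$, the error is at most $(T+1)\omega^2/2=\pi^2/(8(T+1))$. ∎

For a general schedule, the lemma produces the same weight $w$ as the lower bound.

**Proposition 8 (Upper bound for a given schedule).** Let $a>0$ and $u_t=a+\sum_{s=t}^T\eta_s$. Then
$$\mathbb Ef(x_{T+1})-f(x^*)\le a+\sum_{t=1}^T\eta_t^2w(u_{t+1})+w(u_1)\|x_1-x^*\|^2.$$

*Proof.* Let $\lambda(u)=1/(2w(u)+\mu)$. It equals $2u$ if $\mu=0$ and $1-e^{-2u}$ if $\mu=1$. It is concave, with $\lambda'=4w\lambda$. Therefore
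$$\lambda(u+\eta_t)\le\lambda(u)\big(1+4w(u)\eta_t\big)\le\lambda(u)\big(1+2w(u)\eta_t\big)^2.$$
So Lemma 7 applies with $c=2w(u_{t+1})$ and $c'=2w(u_t)$. Sum over $t$, and bound the initial envelope by taking $z=x^*$. Passing from the final envelope to $f$ costs $\lambda(a)/2\le a$. ∎

*Proof of the upper bounds in Proposition 4.* Let $a=(\Lambda^*)^2/(T\ln T)$. Let $b=1$ if $\mu=0$, and $b=\frac12\ln(T\ln T)$ if $\mu=1$. Take the partition from Lemma 5 and list its nondegenerate intervals $I_1,\dots,I_k$ from left to right. Write $\Lambda\sim\Lambda^*$ for its cost, $W_j=\int_{I_j}w$, and $T'=T-k\sim T$.

Choose integers $n_j\ge T'\ell(I_j)/\Lambda$ with sum $T$. Use the rate $\gamma_j=|I_j|/n_j$ for $n_j$ consecutive rounds, in the order $j=k,\dots,1$. This schedule has fewer than $K$ switches, it has $u_1=b$, and
$$\gamma_j\le\frac{\Lambda\,\ell(I_j)}{T'W_j}.\tag{7}$$

During block $j$, the values $u_t$ form a grid of spacing $\gamma_j$ in $I_j$. Let $\Omega_j$ be the decrease of $w$ across $I_j$. Comparing a left Riemann sum with its integral gives
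$$\sum_t\eta_t^2w(u_{t+1})\le\sum_j\gamma_jW_j+\sum_j\gamma_j^2\Omega_j.$$
By (7), the first sum on the right is at most $\Lambda^2/T'$. We show that the second is $o(\Lambda^2/T)$.

The first interval contains $[a,T^{-1/2}]$, so $W_1\ge(\frac18-o(1))\ln T$. Hence
$$\gamma_1^2\Omega_1\le\frac{\Lambda^4}{4a\,T'^2W_1^2}=O\Big(\frac{\Lambda^2}{T\ln T}\Big).$$
For $j\ge2$, (1) gives $\Omega_j\le(2+\sqrt T)W_j$, and (7) gives $\gamma_j^2W_j\le\Lambda^2|I_j|/T'^2$. These terms sum to at most $\Lambda^2b(2+\sqrt T)/T'^2=o(\Lambda^2/T)$. Altogether,
$$R:=a+\sum_t\eta_t^2w(u_{t+1})\le(1+o(1))\frac{(\Lambda^*)^2}T.$$

If $\mu=1$, then $\frac12\|x_1-x^*\|^2\le f(x_1)-f(x^*)\le\|x_1-x^*\|$, so $\|x_1-x^*\|\le2$. The last term in Proposition 8 is then at most $4w(b)=O(1/(T\ln T))$, and we are done.

If $\mu=0$, multiply $a$ and all the rates by $\sigma=1/(2\sqrt R)$. Proposition 8 bounds the error by $\sigma R+1/(4\sigma)=\sqrt R$. ∎

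## 6 Exact Minimax Constants

We now solve the partition problems. We use that $\alpha\le\beta$, that both costs increase with the interval, and that $\beta$ is invariant under the reflection $q\mapsto1-q$.

### 6.1 Breakpoints Near an Endpoint

The next two lemmas show that $j$ inexpensive intervals starting at $1/T$ can reach roughly $1/L_j$, and no further.

**Lemma 9 (Limit on progress).** Let $1/T=q_0\le\dots\le q_K\le1$ satisfy $\alpha(q_{j-1},q_j)\le C$ for all $j$. Let $Z\ge1$ solve $Z-\ln Z=C^2+1$. Then $Z\le2(C^2+1)$, and $q_j\le Z/L_j$ for all $j$.

*Proof.* The first claim follows from $\ln Z\le Z/2$. For the second, put $\rho=\ln(q_j/q_{j-1})$. Then $C^2\ge q_j\rho(1-e^{-\rho})\ge q_j(\rho-1)$. Using $1+\ln y\le y$ and $q_j\le1$,
$$\ln\frac Z{q_{j-1}}\le\ln Z+\frac{C^2}{q_j}+1+\ln\frac1{q_j}\le\frac{\ln Z+C^2+1}{q_j}=\frac Z{q_j}.$$
Also $Z/q_0\ge T$ and $Z/q_j\ge1$. Induction gives $Z/q_j\ge L_j$. ∎

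**Lemma 10 (Ladder).** Let $T$ be large and $1\le i\le\log^*T$. Write $\bar L_i=L_i+2\ln L_i+1$. There is a point $s\in[1/T,1/2]$ with $\ln(1/s)\le\bar L_i$ such that $[1/T,s]$ splits into $i-1$ intervals of total $\beta$-cost at most $6/L_i$.

*Proof.* Let $s_0=1/T$ and $s_j=1/(2L_jL_{j+1}^2)$ for $j\ge1$, and take $s=s_{i-1}$. This sequence is nondecreasing and at most $1/2$. It satisfies $\ln(1/s_{j-1})\le\bar L_j\le3L_j$. Since $-\ln(1-s_j)\le2s_j$,
$$\beta(s_{j-1},s_j)^2\le6s_jL_j=3/L_{j+1}^2.$$
For $j+1<\log^*T$ we have $L_j=e^{L_{j+1}}\ge2L_{j+1}$. Hence $\sum_{j\le i}1/L_j\le3/L_i$, and the total cost is at most $3\sqrt3/L_i$. ∎

### 6.2 Convex Objectives

*Proof of Theorem 1(a).* For $K\le\log^*T$, use the ladder with $i=K$, followed by the interval $[s,1]$. This gives
$$A_K\le\sqrt{\bar L_K}+6/L_K.$$
For larger $K$, we have $L_K=1$, and $A_K=O(1)$ by monotonicity in $K$.

Conversely, apply Lemma 9 to an optimal partition, with $C=A_K$. Since $q_K=1$, we get $Z\ge L_K$, and so
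$$A_K^2\ge L_K-\ln L_K-1.$$
Thus $A_K^2=L_K+O(1+\ln L_K)$. By (2), $A_K$ is also bounded away from zero. Proposition 4 now gives the claim. ∎

### 6.3 Strongly Convex Objectives

*Proof of Theorem 1(b).* Let $i=\lceil K/2\rceil\le\log^*T$. Use the ladder on $[1/T,s]$ and its reflection on $[1-s,1-1/T]$. If $K$ is odd, keep $[s,1-s]$ as one interval. If $K$ is even, split it at $1/2$. Then
$$B_{2i-1}\le\bar L_i+\frac{12}{L_i},\qquad B_{2i}\le2\sqrt{\bar L_i\ln2}+\frac{12}{L_i}.\tag{8}$$
If $L_i$ is bounded, which includes the case $i>\log^*T$, then (2), (8) and monotonicity in $K$ give $B_K=\Theta(1)$. It remains to match (8) when $L_i\to\infty$.

Apply Lemma 9 to an optimal partition and to its reflection, with $C=B_K=O(L_i)$. For $\varepsilon=Z/L_{i-1}$, we obtain
$$q_{i-1}\le\varepsilon,\qquad q_{K-i+1}\ge1-\varepsilon,\qquad\ln(1/\varepsilon)=L_i-O(\ln L_i).$$

If $K=2i-1$, a single interval contains $[\varepsilon,1-\varepsilon]$. Hence
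$$B_K\ge\ln\frac{1-\varepsilon}\varepsilon\sim L_i.$$

If $K=2i$, let $q=q_i$. By symmetry, we may assume $q\ge1/2$. The inequality $\beta(\varepsilon,q)^2\le B_K^2=O(L_i)$ shows that $1-q$ is bounded away from zero. Therefore
$$B_K\ge\beta(\varepsilon,q)+\beta(q,1-\varepsilon)\sim\sqrt{L_i}\,H(q),\qquad H(q)=\sqrt{\ln\frac1{1-q}}+\sqrt{\ln\frac1q}.$$
The function $\psi(q)=q\ln(1/q)/(1-q)$ is increasing, because it equals $\ln y/(y-1)$ at $y=1/q$. So for $q\ge1/2$,
$$H'(q)=\frac{\psi(1-q)^{-1/2}-\psi(q)^{-1/2}}{2\sqrt{q(1-q)}}\ge0.$$
It follows that $H(q)\ge H(1/2)=2\sqrt{\ln2}$.

We have shown that $B_{2i-1}^2\sim L_i^2$ and $B_{2i}^2\sim4(\ln2)L_i$. Proposition 4 completes the proof. ∎

Part (c) follows from the same two lemmas and is proved in Appendix B.

## 7 Conclusion

We determined the minimax last-iterate error of SGD for every budget of learning-rate switches. The optimal order requires $\log^*T-O(1)$ switches for convex objectives and $2\log^*T-O(1)$ for strongly convex ones. Any diverging number of further switches gives the optimal constants, which are $1$ and $\pi^2/8$.

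These results concern schedules fixed in advance, and the lower bounds use dimension up to $T+1$. We have not treated fixed dimension, or switching times chosen from the observed trajectory.

## Broader Impacts

This is a worst-case mathematical analysis of an existing algorithm, and we foresee no direct societal consequences.

# Supplementary Material

## A Moving the Endpoints

*Proof of Lemma 5.* We work in the variable $q$ and let $\zeta=2T^{-1/2}$. Call a partition *padded* if its interior breakpoints lie in $[\zeta,1]$ when $\mu=0$, or in $[\zeta,1-\zeta]$ when $\mu=1$. Since $q\le2u$, the first interval of a padded partition reaches $u=T^{-1/2}$.

Any partition can be padded by moving each interior breakpoint to the nearest allowed point. Only the first and last intervals can become more expensive. If the first one grows, it now ends at $\zeta$ and costs $O(T^{-1/4}\sqrt{\ln T})$. For $\mu=1$, the same holds for the last one by reflection. Padding therefore adds $o(1)$ to a cost that is bounded away from zero.

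Now take a padded partition, and replace its left endpoint by another point of size $T^{-1+o(1)}$. The factor $\ln(q_1/q_0)$ is at least $(\frac12-o(1))\ln T$ and changes by $o(\ln T)$. The other factor under the square root is at least $T^{-1/2}$ and changes by at most $T^{-1+o(1)}$. Thus the cost changes by a factor $1+o(1)$. For $\mu=1$, the right endpoint is handled by reflection. Applying this in both directions gives $\Lambda_K(a,b)\sim\Lambda^*$, uniformly in $K$.

If $K\le\sqrt T$, padding an optimal partition proves the second claim. Otherwise, split $[a,b]$ into $k=\lfloor\sqrt T\rfloor$ intervals on each of which $w$ varies by the factor $(w(a)/w(b))^{1/k}=1+o(1)$. This partition costs at most
$$(1+o(1))\int_a^b\sqrt w\le(1+o(1))\Lambda_K(a,b),$$
and we pad it as before. ∎

## B The Threshold for the Optimal Constant

*Proof of Theorem 1(c).* Let $N=\log^*T$. Put $(\nu,P)=(1,2)$ in the convex case and $(\nu,P)=(2,\pi)$ in the strongly convex case. By Proposition 4, we must show that the optimal cost, $A_K$ or $B_K$, tends to $P$ if and only if $K-\nu N\to\infty$. By (2), this cost is always at least $P-o(1)$.

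*Sufficiency.* Fix $M>1$, and let $i$ be the last index with $L_i\ge M$. For large $T$ we have $1\le i<N$ and $L_i<e^M$. Use the ladder of Lemma 10 at the left end and, if $\nu=2$, its reflection at the right end. This takes fewer than $\nu N$ intervals and costs at most $12/M$.

The remaining range stays at distance at least $\exp(-3e^M)$ from $0$, and also from $1$ if $\nu=2$. On this range $w$ is positive and uniformly continuous, with bounds depending only on $M$. Hence a number of intervals depending only on $M$ covers it at cost at most $P+1/M$. If $K-\nu N\to\infty$, the optimal cost is therefore eventually at most $P+13/M$. Since $M$ is arbitrary, it tends to $P$.

*Necessity.* Suppose that $K\le\nu N+k_0$ along a subsequence, for a fixed integer $k_0\ge0$. We may assume that the optimal cost is at most $4$, since $4>P$. Lemma 9 then gives $q_j\le34/L_j$. As $L_{N-4}>e^{15}$, the first $N-4$ intervals lie below $1/4$. If $\nu=2$, the last $N-4$ lie above $3/4$ by reflection.

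At most $k_0+8$ intervals therefore meet $[1/4,3/4]$. One of them contains an interval $J\subseteq[1/4,3/4]$ of length $1/(2k_0+16)$. The inequality $\ell(I)\ge\int_I\sqrt w$ is strict on every nondegenerate interval, because $w$ is strictly decreasing. By compactness, the cost of $J$ exceeds the corresponding part of the integral in (2) by some $c(k_0)>0$.

Refine the partition at the endpoints of $J$. This does not raise its cost, so the optimal cost is at least $P+c(k_0)-o(1)$ along the subsequence. It therefore does not tend to $P$. ∎
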